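# Counting the Direct Effects that Latent Common Causes Can Replace in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes, Richardson, Meek, Scheines and Glymour (1996) showed that a linear model can lose covariance matrices when each correlated error is replaced by a latent variable with two children. We ask how many direct effects among the $n$ measured variables are needed to make up the loss. All latent variables are exogenous and mutually uncorrelated. We prove that every recursive graph with $m$ adjacent pairs has covariance matrices that require at least $m-n+1$ direct effects, even if feedback and any number of two-child latent variables are allowed. For latent variables with any prescribed numbers of children, we find the exact number of direct effects needed to generate all covariance matrices. Random matrices behave differently. For a standard inverse Wishart matrix with between $n$ and $2n$ degrees of freedom, two-child latent variables replace, with high probability, on the order of $n^{7/4}$ of the $\binom n2$ direct effects of a recursive model, up to a factor $(\log n)^{1/4}$.

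---

A linear structural equation model (SEM) can attribute a correlation either to a direct effect of one measured variable on another or to a latent common cause. Spirtes et al. (1996) associate with the graph $G$ of a SEM with correlated errors a directed graph Transform($G$), which has a latent variable with two children in place of each double-headed arrow. The two graphs entail the same zero partial correlations. But their Theorem 1 shows that three such latent variables, with no direct effects, cannot generate every $3\times3$ covariance matrix. Their Lemma 2 generates every $n\times n$ covariance matrix from latent variables with $n,n-1,\dots,1$ children, and a complete directed acyclic graph does so with $\binom n2$ direct effects and no latent variables. This paper determines the exact trade-off between these extremes (Theorems 1 and 2), and then studies it for a random covariance matrix (Theorems 3, 4 and 5). Standard terminology, and the published results (A1)–(A5) that we use, are collected in the Appendix.

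The closest earlier work concerns models with no direct effects. Guttman (1958) showed that $n-1$ common factors may be needed. Boman et al. (2005) identified the matrices generated by two-child latent variables with the scaled diagonally dominant ones. Drton and Yu (2010) showed that a system of latent variables generates all the covariance matrices with the zero pattern of a graph only when the graph is chordal and each clique has a latent parent. Fox, Käufl and Drton (2015) allow direct effects, and determine which chain graphs have an exact latent variable model, but they place no limit on the size of that model. Asiaee et al. (2026) show that a generic covariance matrix of a recursive graph with $m$ edges, at most one per pair, has no recursive representation with fewer than $m$ edges *of both kinds together*. Their proof compares dimensions. This cannot bound the direct effects alone, since two-child latent variables already generate a set of full dimension. We know of no earlier treatment of that question.

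A **latent variable model** for $X=(X_1,\dots,X_n)$ is a SEM

$$X=BX+AT+\varepsilon$$

in which $I-B$ is invertible and the latent variables $T_j$ and errors $\varepsilon_i$ are all uncorrelated. It need not be recursive. Its **direct effects** are the nonzero entries of $B$. The latent variables have no parents; otherwise every direct effect could be hidden behind a latent intermediary. The covariance matrix is

$$\Sigma=(I-B)^{-1}FF^\top(I-B)^{-\top},\tag{1}$$

where $F$ has one column for each latent variable and one for each error.

The **width** of a latent variable is its number of children, and the width of a vector is its number of nonzero entries. Discard any childless latent variables, list the remaining widths as $k_1\ge k_2\ge\cdots$, and continue the list with 1's. The **capacity** of the model is

$$c=\sum_{i=1}^{n-1}\min(k_i-1,\;n-i).$$

For example, every parameterization of Transform($G$) has capacity at most $n-1$, however many double-headed arrows $G$ has.

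We say that $\Sigma'$ is **within a factor $\kappa$** of $\Sigma$ if $\kappa^{-1}\Sigma\preceq\Sigma'\preceq\kappa\Sigma$. A bound on the Kullback–Leibler divergence between two normal distributions implies such a bound on their covariance matrices.

One might expect latent variables to be able to replace about as many direct effects as they have parameters. We will show that in the worst case they replace no more than their capacity. The reason is that, up to a bounded factor, only $n$ columns of $F$ matter. Three lemmas are needed. The first is a standard consequence of Warren's theorem.

**Lemma 1:** Let $\varphi=(P_1/R_1,\dots,P_J/R_J)$, where the $P_j$ and $R_j$ are polynomials of degree at most $D\ge1$ in $p$ variables. Let $\Theta\subseteq\mathbb R^p$ be a set on which no $R_j$ vanishes and every $|\varphi_j|\le H$, and let $0<\delta\le H$. Then $\Theta$ can be divided into at most $(132DJH/\delta)^p$ parts, on each of which every $\varphi_j$ varies by at most $\delta$.

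Proof. Divide $\Theta$ according to the signs of the polynomials $R_j$ and $P_j-z\delta R_j$, for integers $|z|\le\lceil H/\delta\rceil$. On each part, $\varphi_j$ stays in one interval $[z\delta,(z+1)\delta]$. There are at most $6JH/\delta$ polynomials, so (A1) gives the bound. ∴

The next lemma uses the column pivoting of Businger and Golub (1965).

**Lemma 2:** For each $n$ and $p$ there is a finite list of rational maps $\theta\mapsto(\Pi_1(\theta),\dots,\Pi_n(\theta))$, $\theta\in\mathbb R^p$, with the following property. If a latent variable model has $e$ direct effects and capacity $c$, and $e+c\le p$, then its covariance matrix is within a factor $2n^{3n}$ of

$$\sum_{i=1}^n\rho_i\Pi_i(\theta)\tag{2}$$

for some map on the list, some integer powers of two $\rho_i$, and some $\theta$ at which the $\Pi_i(\theta)$ are the projections onto the members of an orthonormal basis.

Proof. By (1), $\Sigma=\sum_jh_jh_j^\top$, where $h_j=(I-B)^{-1}f_j$ and the $f_j$ are the columns of $F$. By Carathéodory's theorem for cones, we may delete some columns and rescale the others so that $\Sigma$ is unchanged and at most $n^2$ columns remain.

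Renumber the columns so that, for $i=1,\dots,n$ in turn, $h_i$ is at the greatest distance from the span of $h_1,\dots,h_{i-1}$. Call that distance $r_i$. It is positive because $\Sigma$ is positive definite. Let $q_1,\dots,q_n$ be the Gram–Schmidt orthonormalization of $h_1,\dots,h_n$, and put $Z_{ij}=q_i^\top h_j/r_i$.

The choice of $h_i$ gives $|Z_{ij}|\le1$, so $\operatorname{tr}ZZ^\top\le n^3$. The first $n$ columns of $Z$ form a triangular matrix with unit diagonal, so $\det ZZ^\top\ge1$. Hence the eigenvalues of $ZZ^\top$ lie in $[n^{-3n},n^3]$. With $Q=(q_1,\dots,q_n)$ and $R=\operatorname{diag}(r_i)$ we have $\Sigma=QRZZ^\top RQ^\top$. So $\Sigma$ is within a factor $n^{3n}$ of $\sum_ir_i^2q_iq_i^\top$. Rounding each $r_i^2$ to a power of two gives (2), with $\Pi_i=q_iq_i^\top$.

It remains to count parameters. The sum $\Pi_1+\dots+\Pi_i$ is the projection onto $(I-B)^{-1}\operatorname{span}(f_1,\dots,f_i)$, and for $i=n$ it is $I$. So the $\Pi_i$ are rational functions of $B,f_1,\dots,f_{n-1}$, and depend on the $f_i$ only through these spans.

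Let $w_i$ be the width of $f_i$. The span of $f_1,\dots,f_{i-1}$ has a complement spanned by $n-i+1$ coordinate vectors. Without changing any span, we can therefore replace $f_i$ by a vector of width at most $\min(w_i,n-i+1)$ with one entry equal to 1. The number of entries left free is at most

$$\sum_{i<n}\min(w_i-1,n-i)=\sum_{z\ge1}\#\{i<n:\ w_i-1\ge z\text{ and }n-i\ge z\}.$$

Every term on the right is largest when the $w_i$ are in decreasing order. Since the $w_i$ are widths of distinct columns of $F$, the sum is at most $c$. Together with $B$ there are at most $e+c\le p$ parameters. There are finitely many choices for the positions of the free entries and the 1's, and each choice gives one map. ∴

For a positive definite $\Sigma$, let $\Sigma_{<v}$ be the covariance matrix of $X_{<v}=(X_1,\dots,X_{v-1})$. Let $\beta_v(\Sigma)$ and $d_v(\Sigma)$ be the coefficient vector and the residual variance in the regression of $X_v$ on $X_{<v}$. Given a recursive graph $G$ with $m$ adjacent pairs, number the variables so that parents precede children. Let $b(\Sigma)\in\mathbb R^m$ list the coefficients $\beta_{vu}(\Sigma)$ for the adjacent pairs $u<v$.

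The next lemma shows that these $m$ coefficients can vary freely while the residual variances fall off rapidly. It builds the model one variable at a time, as in Drton, Foygel and Sullivant (2011).

**Lemma 3:** If $G$ is recursive and $m\ge1$, there are a closed cube $\mathbf Q\subset\mathbb R^m$ of positive volume and an integer $a$ with the following property. For all sufficiently small $t>0$ and all $b\in\mathbf Q$, $G$ generates a matrix $\Sigma=\Sigma(b,t)$ such that:

(i) $b(\Sigma)=b$;

(ii) $d_v(\Sigma)\,\|\Sigma_{<v}^{-1}\|\le t^2$ for every $v\ge2$;

(iii) the eigenvalues of $\Sigma$ lie in $[t^a,t^{-a}]$.

Proof. Where a pair is joined by both kinds of edge, delete the double-headed arrow. We construct coefficients $B$ and an error covariance matrix $\Omega$ whose entries are rational functions of $(b,t)$. They will be defined at $b=0$ for every $t>0$, and there $B$ will be zero and $\Omega$ diagonal and positive definite. Any nonzero rational function can be written $t^zP/R$, with polynomials $P,R$ not divisible by $t$. Call $z$ its order.

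Begin with $\operatorname{var}(\varepsilon_1)=1$. Given the model for $X_{<v}$, put

$$X_v=\lambda^\top X_{<v}+\varepsilon_v,\qquad \varepsilon_v=\omega^\top\Omega_{<v}^{-1}\varepsilon_{<v}+\xi_v.$$

Here $\lambda_u$ is zero unless $X_u\to X_v$ is in $G$, and $\omega_u$ is zero unless $\varepsilon_u\leftrightarrow\varepsilon_v$ is in $G$. The variable $\xi_v$ has variance $d_v>0$ and is uncorrelated with $\varepsilon_{<v}$. Then $\operatorname{cov}(\varepsilon_{<v},\varepsilon_v)=\omega$, so the enlarged error covariance matrix is positive definite and has the zeros that $G$ requires. The regression of $X_v$ on $X_{<v}$ has residual variance $d_v$ and coefficients

$$\beta_v=\lambda+(I-B_{<v})^\top\Omega_{<v}^{-1}\omega.$$

The equations $\beta_{vu}=b_{vu}$, for $u<v$ adjacent to $v$, form a square linear system in the free entries of $\lambda$ and $\omega$. At $b=0$ its matrix is diagonal and invertible. So it has a solution rational in $(b,t)$, which vanishes at $b=0$. Take $d_v$ to be so high a power of $t$ that each nonzero entry of $d_v\Sigma_{<v}^{-1}$ has order at least 3. This completes the step.

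Now consider the determinants of these systems, and the nonzero entries of $B$, $\Omega$, $\Sigma$, $\Sigma^{-1}$ and the $\Sigma_{<v}^{-1}$. Write each as $t^zP/R$, and choose $\mathbf Q$ so that none of the finitely many nonzero polynomials $P(b,0)$, $R(b,0)$ vanishes on it. For small $t$, the absolute value of each function lies between two positive multiples of $t^z$, uniformly on $\mathbf Q$. So the construction is defined there, and (i), (ii) and (iii) hold. ∴

**Theorem 1:** Let $G$ be a recursive graph with $m$ adjacent pairs, with or without correlated errors, and let $\kappa\ge1$. Then $G$ generates a covariance matrix $\Sigma$ with the following property. If a latent variable model, recursive or not, has $e$ direct effects, capacity $c$, and a covariance matrix within a factor $\kappa$ of $\Sigma$, then

$$e+c\ge m.$$

Proof. We may assume $m\ge1$. Fix a small $t$. Call $b\in\mathbf Q$ exceptional if $\Sigma(b,t)$ is within a factor $\kappa$ of the covariance matrix of some model with $e+c\le m-1$. We will show that the exceptional points lie in a set whose volume tends to zero with $t$. Implied constants may depend on $G$ and $\kappa$, but not on $t$.

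Let $b$ be exceptional, $\Sigma=\Sigma(b,t)$, and $\gamma=2n^{3n}\kappa$. By Lemma 2 with $p=m-1$, $\Sigma$ is within a factor $\gamma$ of a matrix $\Sigma'$ of the form (2). The $\rho_i$ are the eigenvalues of $\Sigma'$, so by (iii) they lie in $[t^a/\gamma,\gamma t^{-a}]$. They are powers of two, so there are $O(\log^n(1/t))$ possibilities for $(\rho_1,\dots,\rho_n)$.

Next we compare regression coefficients. Let $\Delta=\beta_v(\Sigma')-\beta_v(\Sigma)$. Computing the variance of $X_v-\beta_v(\Sigma')^\top X_{<v}$ under $\Sigma$ gives

$$d_v(\Sigma)+\Delta^\top\Sigma_{<v}\Delta\le\gamma\,d_v(\Sigma')\le\gamma^2d_v(\Sigma).$$

By (ii), $\|\Delta\|\le\gamma t$. So every coordinate of $b(\Sigma')$ is within $\gamma t$ of the corresponding coordinate of $b$.

Fix the $\rho_i$ and one of the maps of Lemma 2. Then $b(\Sigma')$ is a rational function of $\theta\in\mathbb R^{m-1}$, with a degree bound that does not depend on the $\rho_i$. Its values are $O(1)$ on the set of $\theta$ that arise from exceptional points. By Lemma 1, those values lie in $O(t^{-(m-1)})$ cubes of side $t$. The corresponding exceptional points lie in the same number of cubes of side $(1+2\gamma)t$, whose total volume is $O(t)$.

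Summing over the $\rho_i$ and the maps gives volume $O(t\log^n(1/t))$. For small $t$ this is less than the volume of $\mathbf Q$, so some $b$ is not exceptional. ∴

Applying the theorem with $2\kappa$ shows that the conclusion holds on an open set of parameter values of $G$.

In particular, latent variables of width two must be accompanied by at least $m-n+1$ direct effects. Suppose $G$ has $d$ double-headed arrows and at most one edge per pair. Then at least $d-n+1$ direct effects are needed beyond the number in Transform($G$), even if the whole graph may be redrawn for each covariance matrix.

We now show that for a complete graph the bound is attained for every list of widths.

**Theorem 2:** Let $e\ge0$ and $k_1\ge k_2\ge\dots\ge1$ be integers. Let $\mathbf L$ be the class of latent variable models with at most $e$ direct effects whose $i$th largest width is at most $k_i$ for every $i$. The following are equivalent.

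(i) There is a single directed acyclic graph, all of whose parameterizations are in $\mathbf L$, that generates every positive definite $n\times n$ matrix.

(ii) For some $\kappa$, every positive definite $n\times n$ matrix is within a factor $\kappa$ of the covariance matrix of some member of $\mathbf L$, recursive or not.

(iii) $\displaystyle e\ge\sum_{i=1}^{n-1}\max(n-i+1-k_i,\;0)$.

Proof. Clearly (i) implies (ii). The sum in (iii) equals $\binom n2-\sum_{i<n}\min(k_i-1,n-i)$. So (ii) implies (iii), by Theorem 1 for a complete graph.

Assume (iii). For each $i\le n$, let $T_i$ have unit variance and be a parent of $X_i$ and of any $\min(k_i-1,n-i)$ of the later variables. Let $X_i$ be a parent of all the other later variables. The number of direct effects is the sum in (iii).

Let $C$ be the Cholesky factor of a given positive definite $\Sigma$. We first solve $(I-B)C=A$. If $\mathbf P$ is the set of measured parents of $X_v$, then the graph requires row $v$ of the lower triangular matrix $A$ to vanish on $\mathbf P$, and requires nothing else of that row. The requirement is

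$$B_{v,\mathbf P}\,C_{\mathbf P,\mathbf P}=C_{v,\mathbf P}.$$

This has a unique solution, because $C_{\mathbf P,\mathbf P}$ is triangular with positive diagonal. The resulting $A$ has the same diagonal as $C$, and $(B,A)$ depends smoothly on $\Sigma$.

Hence, when $\delta=0$, the map

$$(B,A)\mapsto(I-B)^{-1}(AA^\top+\delta I)(I-B)^{-\top}$$

is a diffeomorphism from the coefficient matrices of this graph with all $A_{ii}>0$ onto the positive definite matrices. By the implicit function theorem, it also takes the value $\Sigma$ for small $\delta>0$. This is a parameterization in which every error has variance $\delta$. ∴

Three special cases are worth recording.

- If the latent variables have width at most $k\le n$ and are unlimited in number, the minimum number of direct effects is $\binom{n-k+1}2$. The case $n=3$, $k=2$ gives Theorem 1 of Spirtes et al.
- If there are $r<n$ latent variables of unlimited width, the minimum is $\binom{n-r}2$. This is zero only when $r=n-1$, which is Guttman's result.
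- If there are no direct effects, then $k_i\ge n-i+1$ is necessary for every $i$. So no width in the triangular construction of Spirtes et al. can be reduced, however many narrower latent variables are added.

For example, when $n=4$ it suffices to have latent parents for the pairs $\{X_1,X_2\}$, $\{X_2,X_3\}$, $\{X_3,X_4\}$, together with $X_1\to X_3$, $X_1\to X_4$ and $X_2\to X_4$. A graph with latent parents for all six pairs and two direct effects has 18 parameters for 10 variances and covariances. Yet all such graphs together miss an open set of covariance matrices.

The matrices of Lemma 3 are nearly singular, so it is natural to ask whether ordinary covariance matrices need as many direct effects. Let $N=\binom n2$. Define the **saving** $s_k(\Sigma)$ to be $N$ minus the least number of direct effects in a recursive latent variable model with covariance matrix $\Sigma$ and all widths at most $k$. By Theorems 1 and 2, the minimum of $s_2(\Sigma)$ over all $\Sigma$ is $n-1$.

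From now on $\Sigma$ is **standard inverse Wishart** with $\nu$ degrees of freedom. That is, $\Sigma^{-1}=\Xi^\top\Xi$, where $\Xi$ is a $\nu\times n$ matrix of independent standard normal variables. When $\nu=2n$, the condition number of $\Sigma$ stays bounded in probability. **With high probability** means with probability tending to one as $n\to\infty$. The symbols $c_0,C_0,C_1,\dots$ denote positive absolute constants.

**Theorem 3:** If $n\le\nu\le n^2$, then with high probability $s_2(\Sigma)\ge c_0\,n^{3/2}\nu^{1/4}$.

Proof. We delete small coefficients from the complete recursive model, adjust the others, and show that the resulting errors have a diagonally dominant covariance matrix.

Write $\Sigma^{-1}=M^\top M$ as in (A3). Put $h=\lfloor n/200\rfloor$ and $\tau=\nu^{1/4}/\sqrt n\le1$. Let $\mathbf R$ be the last $h$ indices, and $\mathbf C$ the $h$ indices before them.

By (A3), with high probability the diagonal entries of $M_{\mathbf C,\mathbf C}$ are at least $0.9\sqrt\nu$ and its strictly lower triangular part has norm at most $3\sqrt h<0.3\sqrt\nu$. In that case

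$$\|(M_{\mathbf S,\mathbf S})^{-1}\|\le2/\sqrt\nu\quad\text{for every nonempty }\mathbf S\subseteq\mathbf C.\tag{3}$$

Condition on such a value of $M_{\mathbf C,\mathbf C}$. The entries of $M_{\mathbf R,\mathbf C}$ remain independent standard normal variables.

For $v\in\mathbf R$, let $\mathbf S_v=\{j\in\mathbf C:|M_{vj}|\le\tau\}$. Each $j$ belongs to $\mathbf S_v$ with probability between $0.48\tau$ and $0.8\tau$. Since $h\tau$ is at least of order $n^{3/4}$, Chernoff's bound gives $h\tau/4\le|\mathbf S_v|\le h\tau$ for all $v$, with high probability. Define an $n\times n$ matrix $W$ by

$$W_{v,\mathbf S_v}=-M_{v,\mathbf S_v}(M_{\mathbf S_v,\mathbf S_v})^{-1}\qquad(v\in\mathbf R),$$

with all other entries zero. Then $\Lambda=(I+W)M$ is lower triangular with positive diagonal, and $\Lambda_{vj}=0$ whenever $j\in\mathbf S_v$.

By (3), row $v$ of $W$ has Euclidean norm at most $2\tau\sqrt{|\mathbf S_v|/\nu}$. So always $|W_{vj}|\le\nu^{-1/4}$, and with high probability every row satisfies

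$$\sum_j|W_{vj}|\le2\tau|\mathbf S_v|/\sqrt\nu\le2h/n\le0.01.$$

Now consider the columns. Given the absolute values of the entries of $M_{v,\mathbf C}$, their signs are independent and symmetric. By (3), the conditional second moment of $W_{vj}$ is therefore at most $4\tau^2/\nu$ if $j\in\mathbf S_v$, and it is zero otherwise. Hence $E|W_{vj}|\le2\tau^2/\sqrt\nu=2/n$. The rows are independent, and $\exp(x)\le1+2x$ on $[0,1]$, so

$$E\exp\Big(\nu^{1/4}\sum_v|W_{vj}|\Big)\le\exp(0.02\,\nu^{1/4}).$$

The probability that some absolute column sum exceeds $0.1$ is thus at most $n\exp(-0.08\,\nu^{1/4})$, which tends to zero.

The covariance matrix of $\Lambda X$ is $\Omega=(I+W)(I+W)^\top$. With high probability each absolute row sum of $\Omega-I=W+W^\top+WW^\top$ is less than 1, so $\Omega_{ii}>\sum_{j\ne i}|\Omega_{ij}|$ for all $i$. Let $u_i$ be the $i$th coordinate vector. Then $\Omega$ is a positive diagonal matrix plus

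$$\sum_{i<j}|\Omega_{ij}|\,(u_i\pm u_j)(u_i\pm u_j)^\top,$$

where the sign is that of $\Omega_{ij}$. Dividing each row of $\Lambda$ by its diagonal entry now gives a recursive latent variable model for $\Sigma$ with widths at most two. It has at most $N-h^2\tau/4$ direct effects. ∴

For the converse we must consider every ordering of the variables and every system of latent variables, with no bound on their coefficients. The next lemma replaces the latent variables by a finite family of linear conditions. It refines the idea of Lemma 2: keeping more than $n$ columns of $F$ gives a closer approximation.

**Lemma 4:** Let $n\ge700$, $1\le k\le n$, and let $q$ be an integer with $16n\le q\le n^2$. Let $\mathbf E$ be either the space of all $n\times n$ matrices or the space of lower triangular ones, and let $\mathbf S$ be a set of coordinates of $\mathbf E$. There is a family of at most $n^{23kq}$ subspaces of $\mathbf E$, each of codimension $|\mathbf S|$, with the following property. Suppose $U$ is the Cholesky factor of a positive definite matrix $FF^\top$, where the columns of $F$ have width at most $k$. If $Z\in\mathbf E$ and $UZ$ vanishes on $\mathbf S$, then some $V$ in the family satisfies

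$$\operatorname{dist}(Z,V)\le5n\|Z\|/\sqrt q.$$

Proof. Put $\eta=\sqrt{n/q}\le1/4$. By (A2) there is an $n\times q$ matrix $F_0$, with columns of width at most $k$, such that

$$(1-\eta)^2FF^\top\preceq F_0F_0^\top\preceq(1+\eta)^2FF^\top.$$

Let $U_0$ be the Cholesky factor of $F_0F_0^\top$, and let $Y=U_0^{-1}U$. The eigenvalues $\mu_i$ of $YY^\top$ lie in $[(1+\eta)^{-2},(1-\eta)^{-2}]$, so $\mu_i\ge1/2$ and $|\mu_i-1|\le4\eta$. Since $Y$ is triangular with positive diagonal, and $Y_{ii}\ge1+\log Y_{ii}$,

$$\|Y-I\|_F^2=\operatorname{tr}YY^\top-2\sum_iY_{ii}+n\le\sum_i(\mu_i-1-\log\mu_i)\le\sum_i(\mu_i-1)^2\le\frac{16n^2}q.$$

Let $V(F_0)=\{Z'\in\mathbf E:U_0Z'\text{ vanishes on }\mathbf S\}$. This has codimension $|\mathbf S|$, because multiplication by $U_0$ is a bijection of $\mathbf E$. It contains $YZ$, so

$$\operatorname{dist}(Z,V(F_0))\le\|(Y-I)Z\|_F\le4n\|Z\|/\sqrt q.\tag{4}$$

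We now approximate all the subspaces $V(F_0)$ by finitely many of them. For each column of $F_0$, fix $k$ positions that contain its nonzero entries. There are at most $n^{kq}$ ways to do this.

For $v\ge i$, the entry $(U_0)_{vi}$ is the minor of $F_0F_0^\top$ on rows $1,\dots,i-1,v$ and columns $1,\dots,i$, multiplied by a positive number $x_i$ that does not depend on $v$. Treat the $x_i$ as further variables. The entries of $U_0$ are then polynomials of degree at most $2n+1$ in $kq+n$ variables. So are the entries of the matrix $\Gamma$ of the linear map $Z'\mapsto(U_0Z')_{\mathbf S}$.

The projection onto the orthogonal complement of $V(F_0)$ is $\Gamma^\top(\Gamma\Gamma^\top)^{-1}\Gamma$. It has at most $n^4$ entries. Each lies in $[-1,1]$ and is a quotient of polynomials of degree at most $2n^2(2n+1)\le5n^3$. Lemma 1 with $\delta=n^{-3}$ gives at most

$$(660\,n^{10})^{kq+n}\le n^{22kq}$$

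parts. Put one subspace from each part in the family.

Two projections from the same part differ in norm by at most $n^2\delta=1/n$. Replacing $V(F_0)$ by its representative therefore adds at most $\|Z\|_F/n\le\|Z\|\le n\|Z\|/\sqrt q$ to (4). ∴

**Theorem 4:** If $n\le\nu\le n^2$ and $k\ge2$, then with high probability

$$s_k(\Sigma)\le C_1\,n^{3/2}(k\nu\log n)^{1/4}.$$

Proof. Let $s$ be the right side rounded up, where $C_1\ge16$ will be chosen below. We bound the probability that $s_k(\Sigma)\ge s$. We may assume $s\le N$, which implies $k\log n\le n$. Put $q=\lfloor s/(k\log n)\rfloor$. Then $16n\le q\le n^2$, because

$$s/(k\log n)\ge C_1n^{7/4}(k\log n)^{-3/4}\ge C_1n.$$

By (A3), it is enough to work on the event $\|\Sigma^{-1}\|\le9\nu$.

If $s_k(\Sigma)\ge s$, there are an ordering of the variables and a representation (1) in which $I-B$ is lower triangular and vanishes on a set $\mathbf S$ of $s$ positions below the diagonal. Fix the ordering and $\mathbf S$. Reordering does not change the distribution of $\Sigma$, so we can write $\Sigma^{-1}=M^\top M$ as in (A3), with $\|M\|\le3\sqrt\nu$.

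By (1), $U=(I-B)M^{-1}$ is the Cholesky factor of $FF^\top$, and $UM=I-B$ vanishes on $\mathbf S$. By Lemma 4, $M$ is within distance $15n\sqrt{\nu/q}$ of one of at most $n^{23kq}$ subspaces of codimension $s$ in the lower triangular matrices. The family of subspaces does not depend on $M$.

Apply (A4), and sum over orderings, sets $\mathbf S$ and subspaces. The probability is at most

$$n!\,\binom Ns\,n^{23kq}\left(\frac{15C_0\,n\sqrt\nu}{\sqrt{qs}}\right)^s.$$

Now $n!\,n^{23kq}\le n^{24kq}\le\exp(24s)$, $\binom Ns\le(3n^2/s)^s$, and $q\ge s/(2k\log n)$. So the probability is at most

$$\left(\frac{C_2\,n^3\sqrt{k\nu\log n}}{s^2}\right)^s\le\left(\frac{C_2}{C_1^2}\right)^s,$$

where $C_2$ does not depend on $C_1$. Choose $C_1$ with $C_1^2\ge2C_2$. ∴

Since $s_k\ge s_2$, Theorems 3 and 4 determine the order of the saving for each fixed $k\ge2$, up to a factor $(\log n)^{1/4}$. In particular, for $n\le\nu\le2n$, with high probability

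$$c_0\,n^{7/4}\le s_2(\Sigma)\le2C_1\,n^{7/4}(\log n)^{1/4}.$$

Theorem 4 concerns recursive models. With feedback we obtain a weaker bound, which still shows that almost all of the $N$ direct effects are needed.

**Theorem 5:** If $n\le\nu\le2n$, then with high probability every latent variable model, recursive or not, with covariance matrix $\Sigma$ and all widths at most $\sqrt n$ has at least $N-C_3n^2/\log n$ direct effects.

Proof. Let $Z$ be a random $n\times n$ matrix whose density relative to a standard normal matrix is proportional to $|\det Z|^{\nu-n}$. By the form of the Wishart density in (A3), we may take $\Sigma^{-1}=Z^\top Z$. It is enough to work on the event $\|Z\|\le\sqrt{18n}$.

The absolute determinant of a standard normal matrix is a product of independent $\chi_1,\dots,\chi_n$ variables, so its mean is at least $\prod_i\sqrt{i/2}\ge(n/6)^{n/2}$. By Jensen's inequality, the relative density on our event is at most $108^{n(\nu-n)/2}\le11^{n^2}$. At the cost of this factor, we may calculate as if $Z$ were standard normal.

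Put $s=\lceil C_3n^2/\log n\rceil$, $k=\lfloor\sqrt n\rfloor$, $q=\lceil n^{7/5}\rceil$ and $\eta=\sqrt{n/q}\le n^{-1/5}$. Suppose (1) holds with at most $N-s$ direct effects. Then $I-B$ vanishes on a set $\mathbf S$ of $N+s$ positions. If $U$ is the Cholesky factor of $FF^\top$, then (1) gives $I-B=UOZ$ for some orthogonal matrix $O$.

Apply Lemma 4 to $OZ$, with $\mathbf E$ the space of all matrices. Replace $O$ by a nearest point $O'$ of the $\eta$-net in (A5). Some subspace $V$ in the family for $\mathbf S$ then satisfies

$$\operatorname{dist}(O'Z,V)\le6\eta\sqrt n\,\|Z\|\le26\eta n.$$

For fixed $O'$, the matrix $O'Z$ is standard normal. So for fixed $O'$ and $V$, this has probability at most $(C_4\eta)^{N+s}$ by (A4). For large $n$, the total probability is at most

$$11^{n^2}\,2^{n^2}\,n^{23kq}\,(C_0/\eta)^N\,(C_4\eta)^{N+s}\le\exp(C_5n^2)\,n^{-s/5},$$

where $C_5$ does not depend on $C_3$. This tends to zero if $C_3>5C_5$. ∴

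The worst-case count in Theorem 2 is exact, but two gaps remain for random matrices. We do not know whether the logarithm in Theorem 4 is needed, or whether feedback can raise the saving to the order allowed by Theorem 5. All five theorems concern covariance matrices only, so none of them requires the latent variables or the errors to be normally distributed.

## Appendix

A **SEM** on $X$ has equations $X=BX+\varepsilon$, where $B$ has zero diagonal, $I-B$ is invertible, and $\varepsilon$ has a positive definite covariance matrix $\Omega$. Its **graph** has an edge $X_u\to X_v$ when $B_{vu}$ is free, and a double-headed arrow $\varepsilon_u\leftrightarrow\varepsilon_v$ when $\Omega_{uv}$ is free. The other off-diagonal entries are zero. Two variables are **adjacent** if an edge of either kind joins them. A SEM or graph is **recursive** if it has no directed cycle. A graph **generates** $\Sigma$ if some parameterization of it gives the measured variables covariance matrix $\Sigma$.

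The **Cholesky factor** of a positive definite $\Sigma$ is the unique lower triangular $C$ with positive diagonal such that $CC^\top=\Sigma$. We write $\Sigma\preceq\Sigma'$ if $\Sigma'-\Sigma$ is positive semidefinite. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Distances to subspaces are measured in the Frobenius norm.

**(A1)** (Warren 1968; for the version that allows zeros, Goldberg and Jerrum 1995.) A list of $l\ge1$ real polynomials of degree at most $D\ge1$ in $p$ variables takes at most $(22Dl)^p$ sign patterns in $\{-,0,+\}^l$.

**(A2)** (Batson, Spielman and Srivastava 2012, Theorem 3.1, after a change of basis and rescaling.) Let $\Omega=\sum_jf_jf_j^\top$ be positive definite and $n\times n$, let $q>n$ be an integer, and put $\eta=\sqrt{n/q}$. There are weights $w_j\ge0$, at most $q$ of them nonzero, such that

$$(1-\eta)^2\Omega\preceq\sum_jw_jf_jf_j^\top\preceq(1+\eta)^2\Omega.$$

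**(A3)** (Muirhead 1982; Davidson and Szarek 2001.) Let $\Sigma$ be standard inverse Wishart with $\nu\ge n$ degrees of freedom. The density of $K=\Sigma^{-1}$ is proportional to $(\det K)^{(\nu-n-1)/2}\exp(-\operatorname{tr}K/2)$. By Bartlett's decomposition, taken in reverse order, $K=M^\top M$, where $M$ is lower triangular with independent entries. Those below the diagonal are standard normal, and $M_{vv}$ has the $\chi$ distribution with $\nu-n+v$ degrees of freedom.

A standard normal $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$. By Jensen's inequality, this remains true if a fixed set of entries is replaced by zeros. In either case the norm exceeds its mean by $x$ with probability at most $\exp(-x^2/2)$. In particular, $\|K\|\le9\nu$ with probability at least $1-\exp(-\nu/2)$.

**(A4)** (Rudelson and Vershynin 2015.) If a random vector has independent coordinates with densities at most $H$, then its orthogonal projection onto any $s$-dimensional subspace has density at most $(CH)^s$, for an absolute constant $C$. The standard normal density and the $\chi$ densities with at least one degree of freedom have a common bound. So if $Z$ has independent coordinates of these kinds, and $V$ is a fixed subspace of codimension $s$, the formula for the volume of a ball gives

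$$\Pr(\operatorname{dist}(Z,V)\le r)\le(C_0r/\sqrt s)^s.$$

**(A5)** (Szarek 1982.) For $0<\eta\le1$, there is a set of at most $(C_0/\eta)^{n(n-1)/2}$ orthogonal $n\times n$ matrices such that every orthogonal matrix is within $\eta$ of one of them in operator norm.
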